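# Near-Optimal Round Complexity of Weighted Distributed Private ERM: Every Dimension, Uneven Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Kang, Liu and Wang bounded the excess empirical risk of weighted distributed private gradient descent under the Polyak–Łojasiewicz (PL) condition. For $n$ records and condition number $\kappa$, their bound is $\kappa\ln n$ times the centralized strongly convex rate, and their iteration takes order $\kappa\ln n$ communication rounds. We remove this factor from the risk and nearly determine the number of rounds required. Let $p$ be the dimension and $w$ the fraction of records held outside the largest party. Over a polynomial range of parameters, the number of rounds is
$$\ln n\,\Big/\,\ln\Big(1+\frac{n^{\Theta(1/p)}}{w\kappa}\Big),$$
up to a power of $\ln\kappa$. The lower bound allows unlimited message length and local computation. Uneven data sizes therefore reduce the need for interaction, while dimension $\ln n$ is already enough to force nearly $w\kappa\ln n$ rounds.

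## 1 Introduction

Organizations that train a model together often cannot pool their records, and their data sets are rarely of equal size. Differential privacy limits what training reveals about any one record. Two costs then matter: the excess risk caused by noise and the number of communication rounds.

Let $G$ bound the gradients, let $L$ be the smoothness constant and $\mu$ the PL constant, and put $\kappa=L/\mu$. The benchmark for the risk is
$$\mathcal E_0=\frac{G^2p\ln(1/\delta)}{\mu n^2\epsilon^2}.$$
Apart from the factor $\ln(1/\delta)$, even a trusted curator with strongly convex losses cannot improve on it (Bassily, Smith and Thakurta 2014).

Kang, Liu and Wang (2019) weight each party by its number of records. With the dependence on $L$ and $\mu$ restored, their Theorems 2 and 3 give risk $O(\kappa\ln n\cdot\mathcal E_0)$ after order $\kappa\ln n$ steps. Their algorithm is written with one final aggregation, but their proofs use a common iterate at every step. We compare with the iteration they analyze, which takes one round per step.

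We give a protocol with risk $O(\mathcal E_0)$, and we bound the least number $R^*$ of rounds in which any private protocol can reach that risk. In the parameter range (4) below,
$$\frac{c\ln n}{\ln\big(1+\frac{n^{C/p}\ln^C\kappa}{w\kappa}\big)}\ \le\ R^*\ \le\ \frac{C\ln n}{\ln\big(1+\frac{n^{1/(4p)}}{w\kappa}\big)}. \tag{1}$$
Throughout, $c,C$ are positive absolute constants that may change between occurrences. The bounds have three consequences.

- The data sizes enter through $w\kappa$. If $w\kappa=O(1)$, then $R^*=\Theta(\min\{p,\ \ln n/\ln(2+1/(w\kappa))\})$.
- If $w\kappa\le n^{1/(8p)}$, then $O(p)$ rounds suffice.
- If $p\ge\ln n$ and $w\kappa\ge1$, then $R^*$ is $w\kappa\ln n$ up to a power of $\ln\kappa$. In constant dimension, $w\kappa/n^{O(1/p)}$ rounds are still necessary.

**Table 1: Guarantees under the PL condition.**

| Method | Risk divided by $\mathcal E_0$ | Rounds |
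|---|---|---|
| Wang, Ye and Xu (2017) | $O(\kappa\ln^2n)$ | centralized |
| Kang, Liu and Wang (2019) | $O(\kappa\ln n)$ | $O(\kappa\ln n)$ |
| Menart et al. (2024) | $\tilde O(\kappa)$ | centralized |
| Lowy, Ullman and Wright (2024), large $n$ | polylogarithmic | centralized |
| This paper, large $n$ | $O(1)$ | upper and lower bounds (1) |

Section 2 discusses earlier work. Section 3 gives the protocol and proves its privacy. Section 4 analyzes risk and rounds, and Section 5 concludes. The two longer proofs are in the appendix.

## 2 Related Work

### Distributed Setting

Pathak, Rane and Raj (2010) and Jayaraman et al. (2018) obtained bounds governed by the smallest party. Weighting replaces that quantity by $n$. Auddy, Peng and Paul (2026) obtain near-optimal estimation in two rounds, assuming identically distributed data, strong convexity and Lipschitz Hessians. We allow an arbitrary assignment of records to parties.

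For local privacy, Smith, Thakurta and Upadhyay (2017) and Dagan and Feldman (2020) studied the need for interaction in optimization. Joseph, Mao and Roth (2020) separated round counts using pointer chasing (Nisan and Wigderson 1993). Menart and Nikolov (2025) proved lower bounds for private oracles.

When parties hold many records, Gao et al. (2024) match a non-private round lower bound for convex losses. That bound covers only zero-respecting algorithms and needs the dimension to grow with the number of rounds. They point out both limitations. Our PL lower bound has neither.

### Non-convex ERM

Lowy, Ghafelebashi and Razaviyayn (2023) treat PL losses without a trusted server, with a dependence on $\kappa$ in the risk. Menart et al. (2024) combine normalized steps with private gradient differences, building on Fang et al. (2018) and Arora et al. (2023). The gradient bound of Lowy, Ullman and Wright (2024) already implies risk $\tilde O(\mathcal E_0)$ with constant probability in the centralized setting, when $n$ is large relative to $\kappa$.

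Our protocol uses normalized steps and gradient differences in the same way. It also uses the idea of correcting a local objective by remote gradients (Shamir, Srebro and Zhang 2014).

Yue, Fang and Lin (2023) proved that PL minimization in high dimension needs order $\kappa\ln(1/\text{error})$ oracle calls. Hidden paths in low dimension appear in Vavasis (1993) and Bubeck and Mikulincer (2020). Our construction reuses coordinates by erasing their contents, in the spirit of reversible computation (Bennett 1989). We hide it from the parties themselves with a fingerprinting estimate of the kind used by Dwork et al. (2015).

## 3 Weighted Distributed Private ERM with Few Rounds

Party $j\in\{1,\dots,m\}$ holds a data set $D_j$ of public size $n_j$, with average loss $L_{D_j}$. Party 1 is the largest. We write
$$L_D=\sum_j\frac{n_j}{n}L_{D_j},\qquad w=1-\frac{n_1}{n}>0.$$
We assume $p\ge2$. Every loss $\ell(\cdot,x)$ is $L$-smooth on $\mathbb R^p$, and
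$$\|\nabla\ell(\theta,x)-\nabla\ell(\theta,x')\|\le2G\qquad\text{for all }\theta,x,x'.$$
A data set is *admissible* if $\|\nabla L_D(0)\|\le G$ and $L_D$ is $\mu$-PL, meaning that $\|\nabla L_D\|^2\ge2\mu(L_D-L_D^*)$ everywhere.

The $G$-Lipschitz assumption of Kang, Liu and Wang implies both gradient bounds. Our version also permits a common regularizer, which matters because a globally Lipschitz function cannot be strongly convex.

A smooth $\mu$-PL function $F$ with a unique minimizer $\theta^*$ satisfies (Karimi, Nutini and Schmidt 2016)
$$F(\theta)-F^*\ge\tfrac\mu2\|\theta-\theta^*\|^2,\qquad \|\nabla F(\theta)\|\ge\mu\|\theta-\theta^*\|. \tag{2}$$

### Distributed Differential Privacy

A fully trusted server could collect all records in one round. We therefore require privacy of what the server sees.

Split the parties into coalitions $\mathsf A,\mathsf B$ holding $n_{\mathsf A},n_{\mathsf B}\ge wn/3$ records. If $n_1\ge n/3$, take party 1 as one coalition. Otherwise add parties to $\mathsf A$ until it first holds at least $n/3$ records.

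**Definition 1.** In each round of a *protocol*, the two coalitions simultaneously send arbitrary messages. A message may depend on the earlier transcript and on all records and coins of its coalition. The coalitions have independent coins. The server's coins are part of the transcript, which determines the output. The protocol is *private* if
$$\mathbb P_D(\text{transcript}\in\mathcal S)\le e^\epsilon\,\mathbb P_{D'}(\text{transcript}\in\mathcal S)+\delta$$
for all events $\mathcal S$ and all $D,D'$ differing in one record.

This covers protocols in which every party privatizes its own messages. It also covers Gaussian-noised weighted sums, as analyzed by Kang, Liu and Wang: each coalition sends its partial sum with half the noise variance. Our protocol uses only such sums and messages from party 1, so it never pools records.

Let $0<\epsilon\le1$ and $0<\delta\le1/e$, and put
$$\rho=\frac{\epsilon^2}{16\ln(1/\delta)},\qquad N=n\sqrt\rho.$$

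### The Protocol

Write $L_D=F_1+F_2$, where $F_1=\frac{n_1}{n}L_{D_1}$. The function $F_2$ is $wL$-smooth. The other parties release its gradient on a net, and party 1 then takes many steps without contacting them.

Choose integers $J\ge0$, $S\ge1$ and $1\le s\le1/w$. Set
$$k=2^J,\qquad E=\Big\lceil\frac{72\kappa}{ks}\Big\rceil,\qquad \Lambda=1+\frac{Eks}{36\kappa}\ge3,\qquad M=k^2+4J(3k)^p,$$
$$h_i=\frac{G\Lambda^{-i}}{18L},\qquad \sigma_i^2=\frac{2^{S-i+3}G^2}{N^2},\qquad \sigma_i'=\frac{2Lsh_i\sqrt{SEM}}{N}.$$

Let $\mathcal N_0=\{0\}$. For $1\le j\le J$, fix a $2^{-j}$-net $\mathcal N_j$ of the unit ball with at most $(3\cdot2^j)^p$ points. Joining each point of $\mathcal N_j$ to a nearest point of $\mathcal N_{j-1}$ gives a tree. "Noise $\sigma$" means an independent $\mathcal N(0,\sigma^2I_p)$ vector.

**Algorithm 1.** Start at $\theta=0$ and run stages $i=1,\dots,S$. Each stage consists of $E$ epochs, and each epoch has two rounds.

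1. Center the tree at $\theta$ and scale it to radius $ksh_i$. Release the difference of $\nabla F_2$ along every edge, with noise $\sigma_i'$. In the first epoch of a stage, also release $\nabla F_1(\theta)$ and $\nabla F_2(\theta)$, each with noise $\sigma_i$. In later epochs, instead release the difference of $\nabla F_2$ between the current and previous centers, with noise $\sigma_i'$.
2. Party 1 takes $ks$ steps $\theta\leftarrow\theta-h_i\hat g/\|\hat g\|$ and sends the endpoint. After each step it computes the change in $\nabla F_1$, with noise $\sigma_i'/\sqrt{ks}$. The vector $\hat g$ is the sum of two telescoped estimates: that of $\nabla F_1(\theta)$, and that of $\nabla F_2$ at the nearest tree point of level $J$.

Return the final point $\hat\theta$.

**Theorem 1.** Algorithm 1 is private and uses $2SE$ rounds.

*Proof.* We use three facts about zero-concentrated differential privacy, or zCDP (Bun and Steinke 2016). A Gaussian release of sensitivity $\Delta$ and noise $\sigma$ costs $\Delta^2/(2\sigma^2)$. Costs add under adaptive composition. Total cost $\rho'$ implies $(\rho'+2\sqrt{\rho'\ln(1/\delta)},\delta)$-privacy.

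Regard all noisy vectors as released. A record affects only one of $F_1,F_2$. A gradient has sensitivity $2G/n$, so the gradient releases cost $\sum_i\rho2^{i-S}/4\le\rho/2$.

A gradient difference over distance $r$ has sensitivity $2Lr/n$. The squared distances used for $F_2$ in one epoch sum to at most
$$(sh_i)^2\Big(k^2+\sum_{j=1}^J(3\cdot2^j)^p\,4^{J-j+1}\Big)\le M(sh_i)^2,$$
where we used $p\ge2$. The epoch thus costs at most $\rho/(2SE)$. For a record of party 1, it costs $k^2\rho/(2SEM)\le\rho/(2SE)$.

The total is at most $\rho$, or $2\rho$ when the noise variance is split between the coalitions. Our choice of $\rho$ gives the claim. ∎

## 4 Theoretical Analysis over Convex and Non-convex Conditions

### Excess Risk and Rounds

Strong convexity implies the PL condition, so one upper bound serves both cases.

**Theorem 2.** Suppose that $\Lambda^{S-1}\le N/\sqrt p$ and
$$N^2\ge8s^2SEM(2E+J)(p+10\ln N). \tag{3}$$
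Then, on every admissible data set,
$$\mathbb E L_D(\hat\theta)-L_D^*\le\frac{G^2}{\mu}\Big(\Lambda^{-2S}+\frac{Cp}{N^2}\Big).$$

*Proof.* Put $a(\theta)=\sqrt{2(L_D(\theta)-L_D^*)/\mu}$, so that $\|\nabla L_D\|\ge\mu a$. Consider a step of length $h$ with gradient error at most $\gamma$. Its direction satisfies
$$\langle\nabla L_D,\hat g/\|\hat g\|\rangle\ge\|\nabla L_D\|-2\gamma.$$
By smoothness, the new value $a_+$ obeys
$$a_+^2\le a^2-2ha+h\Gamma,\qquad \Gamma=(4\gamma+Lh)/\mu\ge h.$$
For $a\ge\Gamma$, the right side is at most $(a-h/2)^2$. For $0\le a\le\Gamma$, it is at most $\Gamma^2$ by convexity. Hence $a_+\le\max\{a-h/2,\Gamma\}$.

In stage $i$, the gradient error has three parts:

- a bias of norm at most $wL\cdot sh_i\le Lh_i$;
- a vector $\xi_i\sim\mathcal N(0,2\sigma_i^2I_p)$, common to the stage;
- a sum $\zeta$ of difference noises.

For each fixed step and tree point, $\zeta$ is Gaussian with coordinate variance at most $v^2=(2E+J)\sigma_i'^2$. Condition (3) gives $v(\sqrt p+\sqrt{10\ln N})\le Lh_i$. Gaussian concentration then yields
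$$\mathbb E(\|\zeta\|-Lh_i)_+^2\le2v^2N^{-5}\le G^2N^{-5}.$$
There are at most $SEksM\le N^3$ such vectors in all. If $Y_i$ is the maximum of $(\|\zeta\|-Lh_i)_+$ in stage $i$, it follows that $\sum_i\mathbb EY_i^2\le G^2/N^2$.

Let $A_i=G\Lambda^{-i}/\mu$, and let $a_i$ be the value of $a$ after stage $i$. We have $9\kappa h_i=A_i/2$ and $Eksh_i/2=A_{i-1}-A_i$. Therefore
$$a_i-A_i\le\max\Big\{a_{i-1}-A_{i-1},\ \frac{4\|\xi_i\|+4Y_i}{\mu}-\frac{A_i}{2}\Big\},\qquad a_0\le A_0.$$

Put $\phi=G\sqrt p/(\mu N)$ and $X_i=4\|\xi_i\|/\mu$. Then $\mathbb EX_S^2\le C\phi^2$. For $i<S$ we have $A_i\ge3^{S-1-i}\phi$, so
$$\mathbb E(X_i-A_i/2)_+^2\le4\,\mathbb EX_i^4/A_i^2\le C(4/9)^{S-i}\phi^2.$$
Summing gives $\mathbb E(a_S-A_S)_+^2\le C\phi^2$. The excess risk is $\mu a_S^2/2$, and the theorem follows. ∎

**Remark 1.** Take $J=0$, $s=1$ and $S=\lceil\log_\Lambda(N/\sqrt p)\rceil$. For every partition of the data, the risk is $O(\mathcal E_0)$ once $N\ge3$ and $N^2\ge C\kappa^2(p+\ln N)\ln N$. This improves the bound of Kang, Liu and Wang by the factor $\kappa\ln n$.

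From now on, $n$ exceeds an absolute constant and
$$16\le\kappa\le n^{1/4},\quad w\ge n^{-1/4},\quad 2\le p\le n,\quad n^{-1/20}\le\epsilon\le1,\quad n^{-10}\le\delta\le n^{-2}. \tag{4}$$
Fix a sufficiently large absolute constant $C_0$. Let $R^*$ be the least $R\ge1$ such that every loss family satisfying our assumptions has a private $R$-round protocol with expected excess risk at most $C_0\mathcal E_0$ on all admissible data sets.

**Theorem 3.** Under (4), the bounds (1) hold.

*Proof of the upper bound.* Take $s=\lfloor1/w\rfloor$. Let $k$ be the largest power of two with $(3k)^p\le n^{1/4}$, or $k=1$ if there is none. Then $ks\ge n^{1/(4p)}/(12w)$. Take $S=\lceil\log_\Lambda(N/\sqrt p)\rceil$.

Since $sE\le73n^{1/4}$, the right side of (3) is at most $n^{7/4}\ln^Cn$. Its left side is at least $cn^{19/10}/\ln n$. Theorem 2 therefore gives risk $O(\mathcal E_0)$. Finally, $S\le C\ln n/\ln\Lambda$ and $(\ln\Lambda)/E\ge c\ln(1+ks/\kappa)$, which bounds $2SE$ as claimed. ∎

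The lower bound follows from Theorems 4 and 5.

### Hidden Chains

Each party knows its own losses completely, so an oracle lower bound does not suffice. We build objectives from terms whose locations can be hidden even from the parties that hold them. Put
$$p'=\min\{p,\lceil\ln n\rceil\},\qquad m_0=8p',\qquad K=n^84^{m_0},\qquad d=n^{-1/20}.$$
Then $\ln K=O(\ln n)$ and $2^{16}\le K^{1/p'}\le Cn^{8/p}$.

**Definition 2.** A *chain of length $T$* has a finite dictionary of functions $(\varphi_j)_{j\in\mathcal J}$. The dictionary is partitioned into blocks of at most $m_0$ functions, and each block has a label in $\{0,\dots,T\}$. Every sequence of *keys* $k_1,\dots,k_T\in[K]$ determines *links* $c_0,\dots,c_T\in[-1,1]^{\mathcal J}$ such that:

1. $c_t$ depends only on the keys with index at most $t+1$.
2. $c_t$ is supported on a set $I_t(k_1,\dots,k_t)$ consisting of at most two blocks labelled $t$.
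3. For $t\ge1$ and fixed $k_1,\dots,k_{t-1}$, the $K$ possible sets $I_t$ are disjoint.

Write $f_y=\sum_jy_j\varphi_j$, and call it a *table* if $\|y\|_\infty\le1$. The *function of the chain* is $H=f_{c_0+\dots+c_T}$.

**Proposition 1.** Consider a chain with $1\le T\le n^{1/3}$ and $\ln|\mathcal J|\le\ln^3n$, whose tables are $\beta$-Lipschitz and $\beta$-smooth. Let $f_0$ be a fixed $1$-smooth function with $\nabla f_0(0)=0$. Suppose that, for all keys:

- $F=f_0+H$ is $\mu_0$-PL with a unique minimizer, where $\mu_0\le1/2$;
- $F$ is $1/2$-strongly convex within distance $d$ of its minimizer;
- changing $k_T$ moves the minimizer by at least $4d$.

If $4(1+12\beta/w)\le\kappa\mu_0$, there is a loss family for which every private protocol with fewer than $T$ rounds has expected excess risk at least $G^2n^{-3/5}/(4\mu)$ on some admissible data set. In particular, $R^*\ge T$. If $F$ is $1/2$-strongly convex everywhere, the hard objective is $\mu$-strongly convex.

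The proof is in Appendix A.1. Under (4), $\kappa\ln n\cdot\mathcal E_0=o(G^2n^{-3/5}/\mu)$. Our round lower bounds therefore also apply to the weaker risk guarantee of Kang, Liu and Wang.

Both constructions below use at most $p'$ coordinates. On the remaining coordinates we add $\frac12\|\cdot\|^2$ to $f_0$. We fix a smooth nonincreasing function $\chi$ that equals $1$ on $[0,1]$ and $0$ on $[2,\infty)$. We also use the volume bound
$$[-q^{-1/2},q^{-1/2}]^q\ \text{ contains at least }(2.1\eta)^{-q}\text{ points at mutual distance at least }\eta. \tag{5}$$
It holds because a maximal separated set is a cover, and a ball of radius $\eta$ has volume at most $(\eta\sqrt{2\pi e/q})^q$.

### Convex

**Theorem 4.** Under (4), even for $\mu$-strongly convex objectives,
$$R^*\ge\frac{c\ln n}{\ln\big(2+n^{1/p}/\min\{1,w\kappa\}\big)}.$$

*Proof.* Use (5) with $q=p'$ to choose $u_1,\dots,u_K$ at mutual distance at least $K^{-1/p'}/3$. For a small constant $c$, set
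$$\beta_0=c\min\{1,w\kappa\},\qquad r=\beta_0K^{-1/p'}/12.$$
Let $T$ be the largest integer with $r^T\ge d$. Define $o_0=0$, $o_{t+1}=o_t+\beta_0r^tu_{k_{t+1}}$ and
$$F(\theta)=\tfrac12\|\theta\|^2-\sum_{t<T}\chi\big(2\|\theta-o_t\|/r^t\big)\,\langle o_{t+1}-o_t,\theta-o_t\rangle .$$
For each prefix $(k_1,\dots,k_t)$ with $t<T$, form a block from the $p'$ functions
$$\beta_0r^t\chi\big(2\|\theta-o_t\|/r^t\big)(\theta-o_t)_j/\sqrt{p'}.$$
This gives a chain with $f_0=\frac12\|\theta\|^2$, $c_T=0$ and $\ln|\mathcal J|=O(\ln^2n)$.

The $K$ possible balls of radius $r^{t+1}$ around $o_{t+1}$ are disjoint and lie within distance $r^t/2$ of $o_t$. A block has curvature only where $r^t/2\le\|\theta-o_t\|\le r^t$, and these annuli are disjoint. The gradients decay geometrically in $t$. Thus we may take $\beta=C\beta_0\le\min\{1/2,w\kappa/192\}$.

It follows that $F$ is $1/2$-strongly convex. Its gradient at $o_T$ telescopes to zero, and changing $k_T$ moves $o_T$ by at least $4r^T$. Proposition 1 with $\mu_0=1/2$ gives $R^*\ge\max\{1,T\}$, which implies the theorem. ∎

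### Non-convex

**Theorem 5.** There is an absolute constant $C_1\ge1$ with the following property. Put $Q=n^{C_1/p}\ln^{C_1}\kappa$. Under (4), if $w\kappa\ge Q$, then
$$R^*\ge\frac{w\kappa\ln n}{Q}.$$

The proof is in Appendix A.2.

*Proof of the lower bound in Theorem 3.* We show that $R^*\ge c\ln n/\ln(1+Q^2/(w\kappa))$. If $w\kappa\ge Q$, the denominator is at least $Q/(2w\kappa)$, and Theorem 5 applies. Otherwise $Q^2/(w\kappa)\ge Q/\min\{1,w\kappa\}$ and $Q\ge2n^{1/p}$, so Theorem 4 applies. ∎

## 5 Conclusion and Discussion

Weighted distributed ERM under the PL condition attains the centralized strongly convex rate. The number of rounds it needs is governed by $w\kappa$ and $n^{1/p}$, and longer messages or more local computation cannot remove this dependence.

Some gaps remain. The two sides of (1) differ by a power of $\ln\kappa$ and by the constant in the exponent of $n^{1/p}$. The range (4) has not been optimized. For strongly convex objectives with large $w\kappa$, acceleration helps, and we do not determine the round complexity. Definition 1 also excludes secret randomness shared between the coalitions, as well as privacy based on computational assumptions.

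## A More Details and Proofs

### A.1 Proof of Proposition 1

Draw the keys independently and uniformly. Draw a mask $\omega\in\mathbb R^{\mathcal J}$, independently on each block. With probability $1-1/n$, the block is *quiet* and its coordinates are independent and uniform on $[-1,1]$. Otherwise they are independent and uniform on $[-2,2]$.

For $\mathcal T\subseteq\{0,\dots,T\}$, draw independent records $x\in\{\pm4\}^{\mathcal J}$ with independent coordinates. Their means are
$$\omega+\sum_{t\in\mathcal T,\ t\text{ even}}c_t\quad\text{in }\mathsf A,\qquad\qquad \omega-\sum_{t\in\mathcal T,\ t\text{ odd}}c_t\quad\text{in }\mathsf B.$$
All means lie in $[-3,3]$. Each record is tagged with its coalition. Its loss is $f_0+\frac n{n_{\mathsf A}}f_x$ in $\mathsf A$ and $f_0-\frac n{n_{\mathsf B}}f_x$ in $\mathsf B$.

Let $P^{\mathcal T}$ be the law of the transcript given the mask and keys, and let $P^{\mathcal T}_r$ be the law of its first $r$ rounds. We write $[t)=\{0,\dots,t-1\}$.

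**Step 1: most mask coordinates have little influence.** View $P=P^{\mathcal T}$ as a function of $\omega$. We claim that for every $I\subseteq\mathcal J$,
$$\sum_{j\in I}\|\partial_jP\|_1\le n\big(\epsilon\sqrt{|I|}+\delta|I|\big). \tag{6}$$
The derivative is a sum of $n$ terms, one per record. Fix a record $X$. Let $P_x$ be the transcript law given $X=x$, and let $Y_j$ be the standardized coordinate $X_j$. If $X_j$ has mean $z$, this record contributes $(16-z^2)^{-1/2}\,\mathbb E[Y_jP_X]$. The prefactor is at most $1/2$.

Let $\lambda_x$ be $dP_x/dP$ clipped to $[e^{-\epsilon},e^\epsilon]$. By privacy, clipping changes the density by at most $2\delta$ in $L^1(P)$. The $Y_j$ are centered and orthonormal. Bessel's inequality and Cauchy–Schwarz give, at every transcript,
$$\sum_{j\in I}|\mathbb E\,Y_j(\lambda_X-1)|\le(e^\epsilon-1)\sqrt{|I|}\le2\epsilon\sqrt{|I|}.$$
Integrate, add the clipping error $2\delta|I|$, and sum over records. This proves (6).

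**Step 2: a link is nearly invisible without its predecessor.** For $t\ge1$ we claim that
$$\mathbb E\,\mathrm{TV}\big(P^{[t-1)},P^{[t-1)\cup\{t\}}\big)\le4\sqrt{m_0/n}. \tag{7}$$
Condition on all keys except $k_t$. Then $P(\omega)=P^{[t-1)}$ does not depend on $k_t$. When $k_t=v$, write $I(v)=I_t$ and $c(v)=(-1)^tc_t$.

We first compare $P(\omega)$ with $P(\omega+c(v))$. Their distance is at most
$$\frac12\int_0^1\sum_{j\in I(v)}\|\partial_jP(\omega+\tau c(v))\|_1\,d\tau .$$
The blocks of $I(v)$ are all quiet except with probability at most $2/n$.

Fix $\tau$, and let $\nu_v$ be the law of $\omega+\tau c(v)$ on $I(v)$, given that those blocks are quiet. The prior on $I(v)$ dominates $\eta\nu_v$, where $\eta=n^{-2}4^{-m_0}$. The sets $I(v)$ are disjoint. We can therefore generate the prior by marking each $v$ independently with probability $\eta$, using $\nu_v$ on marked sets and the remaining mixture component on unmarked sets.

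An expectation under $\nu_v$ equals $1/\eta$ times the prior expectation restricted to the event that $v$ is marked. Apply (6) to the union of the marked sets, whose expected size is at most $2m_0K\eta$. Averaging over $v$ and using $K\eta=n^6$ gives
$$\mathbb E\,\mathrm{TV}\big(P(\omega),P(\omega+c(k_t))\big)\le\frac2n+\frac{n\big(\epsilon\sqrt{2m_0K\eta}+2\delta m_0K\eta\big)}{2K\eta}\le\frac{4m_0}{n}.$$

This shift changes both coalitions, whereas adding link $t$ changes only one. Given the mask and keys, the coalitions' data and coins are independent. A transcript density therefore factors as $ab$. Each factor is the product of the conditional densities of one coalition's messages, and depends only on that coalition's data law. Common reference measures exist because there are finitely many data sets.

Let $b$ belong to the coalition that receives link $t$, and use subscripts $0,1$ for before and after the shift. As in Bar-Yossef et al. (2004),
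$$\int\sqrt{a_0b_0a_1b_1}\le\int\frac{a_0+a_1}{2}\sqrt{b_0b_1}\le\frac12\int a_0\sqrt{b_0b_1}+\frac12 .$$
Two laws with affinity $\mathcal A=\int\sqrt{dP\,dP'}$ satisfy $1-\mathcal A\le\mathrm{TV}\le\sqrt{2(1-\mathcal A)}$. Hence
$$\mathrm{TV}(a_0b_0,a_0b_1)\le2\sqrt{\mathrm{TV}(a_0b_0,a_1b_1)}.$$
Jensen's inequality now gives (7).

**Step 3: each round reveals at most one link.** Pad the protocol with empty rounds, and put
$$\Delta_t=\mathbb E\,\mathrm{TV}\big(P_t^{[t)},P_t^{[t+1)}\big),\qquad \Delta_0=0.$$
Links $t-1$ and $t$ belong to different coalitions. With the links in $[t-1)$ present, let $P^{ij}$ be the law in which $i,j\in\{0,1\}$ indicate the presence of these two links.

For either $i$, $\mathrm{TV}(P_t^{i0},P_t^{i1})$ is the expectation of $(1-b_1/b_0)_+$ under $P_t^{i0}$. This function depends only on the first $t-1$ rounds and on the round-$t$ message of the coalition holding link $t$. Averaging over that message gives a $[0,1]$-valued function of the first $t-1$ rounds, which is the same for both $i$. Thus
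$$\mathrm{TV}(P_t^{10},P_t^{11})\le\mathrm{TV}(P_t^{00},P_t^{01})+\mathrm{TV}(P_{t-1}^{00},P_{t-1}^{10}).$$
By (7), $\Delta_t\le4t\sqrt{m_0/n}$.

For a protocol with fewer than $T$ rounds, it follows that
$$\mathbb E\,\mathrm{TV}\big(P^{[T-1)},P^{[T+1)}\big)\le\Delta_{T-1}+\Delta_T=o(1).$$
The first law does not depend on $k_T$. Under it, the output is at distance less than $2d$ from the minimizer $\theta^*$ of $F$ with probability at most $1/K$. So, with all links present, $\|\hat\theta-\theta^*\|\ge2d$ with probability $1-o(1)$.

**Step 4: the data are admissible.** With all links present, the masks cancel in expectation. Thus $L_D=F+f_y$, where $y$ is the sampling error. By Hoeffding's inequality, $\|y\|_\infty\le\ln^2n/\sqrt{wn}$ with probability $1-o(1)$. Since $\beta\le w\kappa\mu_0$, both the Lipschitz and smoothness constants of $f_y$ are then at most $\mu_0d/4$.

When $\|\theta-\theta^*\|\ge d$, (2) gives $\|\nabla F\|\ge\mu_0d$, and so $\|\nabla L_D\|\ge\frac34\|\nabla F\|$. The coercive function $L_D$ therefore has its minimizer $\tilde\theta$ within distance $d$ of $\theta^*$. On that ball it is $1/4$-strongly convex. Outside the ball,
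$$L_D(\theta)-L_D(\tilde\theta)\le F(\theta)-F^*+\tfrac12\mu_0d\,\|\theta-\theta^*\|\le\|\nabla F(\theta)\|^2/\mu_0 .$$
Hence $L_D$ is $\mu'$-PL with $\mu'=\mu_0/4$. It is also $\mu'$-strongly convex if $F$ is $1/2$-strongly convex everywhere.

The other assumptions hold with $G'=L'=\kappa\mu'$, because $\kappa\mu'\ge1+12\beta/w$. On some admissible data set, $\|\hat\theta-\tilde\theta\|\ge d$ with probability at least $1/2$. By (2), its expected excess risk is at least
$$\frac{\mu'd^2}{4}=\frac{G'^2}{\mu'}\cdot\frac{d^2}{4\kappa^2}.$$
Rescaling the argument and value of the loss turns $(G',L',\mu')$ into $(G,L,\mu)$ and preserves risk divided by $G'^2/\mu'$. Finally, $d^2/\kappa^2\ge n^{-3/5}$. ∎

### A.2 Proof of Theorem 5

We split the coordinates into groups called *registers*, each with an assigned radius. Two registers hold successive keys in turn. A further coordinate, the clock, determines which key is needed. The objective decreases along the clock when that key is held, and increases otherwise. Finding the next key requires solving a smaller instance of the same construction.

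Every parameter $B$ below exceeds a sufficiently large absolute constant. Dimensions and block sizes are checked in Step 5. Write
$$\|f\|_W=\max\{W^{-2}\sup|f|,\ W^{-1}\sup\|\nabla f\|,\ \mathrm{Lip}(\nabla f)\}.$$

**Step 1: gates, hills and puzzles.** Consider a register $a\in\mathbb R^q$ of radius $\varrho\ge1$ and a point $u$ with $\|u\|_\infty\le\varrho/(2\sqrt q)$. Define a narrow *gate* and a wide *hill* by
$$g_u(a)=(1-\|a-u\|^2)_+^2,\qquad h_u(a)=\chi\Big(\frac{\|a\|}{2\varrho}\Big)\Big(1-\frac{\|a-u\|^2}{25\varrho^2}\Big).$$
Both take values in $[0,1]$. Also $\langle\nabla h_u(a),a\rangle\le0$ when $\|a\|\ge\varrho$.

The hill is a combination, with coefficients in $[-1,1]$, of $q+2$ *basis functions*. These are the cutoff $\chi(\|a\|/(2\varrho))$ multiplied by $1$, by $1-\|a\|^2/(25\varrho^2)$, and by each $a_j/(\varrho\sqrt q)$. Any such combination has derivatives of order $i=0,1,2$ bounded by $C\varrho^{-i}$.

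Suppose $\|a\|\le2\varrho$, and put $r=\|a-u\|$. Both gradients are nonnegative multiples of $u-a$, and
$$\|\nabla g_u\|\ge4rg_u,\qquad \|\nabla h_u\|=\frac{2r}{25\varrho^2},\qquad 1-g_u\le2r,\qquad 1-h_u\le2r.$$
Consequently,
$$\|\nabla g_u\|\ge2g_u(1-g_u),\qquad \|\nabla\psi\|\ge\frac{\psi(1-\psi)}{25\varrho^2}, \tag{8}$$
where $\psi$ is any convex combination of $g_u$ and $h_u$, or of $1$ and $h_u$.

Put $\bar B=B^{20/19}$. A *puzzle of order $B$ and slope $\alpha\le1$* is a chain of some length $T$, with one block labelled $0$ and none labelled $T$. Its variables are work registers $x$ and an output register $b$. The output register has radius $\bar B^{11}$ and dimension $q=\lceil\ln K/\ln(\bar B/9)\rceil$.

The last key selects a target $u$ from $K$ fixed codewords. They satisfy $\|u\|_\infty\le\bar B^{11}/(2\sqrt q)$ and are at mutual distance at least $2\bar B^{10}$, as (5) permits. Let $\Omega$ be the set on which every register has norm at most twice its radius. We require:

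- **(P1)** Every table satisfies $\|f_y\|_{B^{10}}\le1$.
- **(P2)** $\langle\nabla_aH,a\rangle\ge0$ whenever the norm of a register $a$ is at least its radius.
- **(P3)** On $\Omega$, $\nabla_bH$ is a nonnegative multiple of $b-u$, and $\|\nabla H\|\ge\alpha$ whenever $\|b-u\|\ge\bar B^{10}/2$.

The function $-cB^{20}h_u(b)$, expanded in the hill basis, is a puzzle of length one and slope one. Indeed, its gradient in (P3) has norm at least $cB^{20}\bar B^{-12}/25\ge1$.

**Step 2: lengthening a puzzle.** From a puzzle of order $B^{19/20}$, slope $\alpha$ and length $T$, we build one of order $B$, slope $c\alpha$ and length $\nu T+1$, where $\nu=\lceil B\rceil$.

Divide lengths by $B^{10}$ and values by $B^{20}$. In these units, the given tables have absolute value at most $1/B$, and their first two derivatives are bounded by $1$. The given output register has radius $B$, and its codewords are $2$-separated. Property (P3) gives slope $\alpha B^{-10}$ at distance at least $1/2$ from the target.

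Introduce two registers of radius $B$, and write $a_i$ for the one with the parity of $i$. Take copies $H_i(x,a_i)$ of the given puzzle for $1\le i\le\nu$. They share the work registers $x$, but have separate keys and targets $u_i$. Put
$$g_i=g_{u_i}(a_i),\qquad h_i=h_{u_i}(a_i),\qquad g_0=h_0=1.$$
The new output register $b$ has target $u$ and radius $\bar B^{11}/B^{10}\le B^2$.

Form a list $\Psi_0,\dots,\Psi_Z$ by concatenating
$$g_{i-1},\quad g_{i-1},\quad g_{i-1}g_i,\quad g_{i-1}g_i,\quad h_{i-1}g_i\qquad(i=1,\dots,\nu)$$
and appending $g_\nu$ and $g_\nu h_u(b)$.

Introduce a clock $z\in\mathbb R$ of radius $6B$. On $[j,j+1]$ set
$$\Phi=(1-\lambda)\Psi_j+\lambda\Psi_{j+1},\qquad \lambda=\sin^2(\pi(z-j)/2).$$
Extend $\Phi$ constantly in $z$ outside $[0,Z]$. A $[0,1]$-valued random variable with mean $\Phi$ has variance at most $\Phi(1-\Phi)$. Since $\lambda'=\pi\sqrt{\lambda(1-\lambda)}$, this gives
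$$|\partial_z\Phi|\le\pi\sqrt{\Phi(1-\Phi)}. \tag{9}$$

Using the same interpolation, let $\tau_i(z)$ rise from $0$ to $1$ on $[5i-5,5i-4]$, equal $1$ on the next unit interval, and fall to $0$ on $[5i-3,5i-2]$. It vanishes elsewhere.

Put $z^\circ=Z+2$. Choose functions $e_\pm(z)$ with $e_+-e_-\ge1$, bounded by $C$ together with their first two derivatives, such that:

- $e_+$ is nondecreasing, with slope $1/B$ on $[-12B,12B]$.
- $e_-$ is nonincreasing before $z^\circ$ and nondecreasing after it. It has slope $-1/B$ on $[-12B,Z]$ and equals $(z-z^\circ)^2/2$ for $|z-z^\circ|\le1$. Elsewhere on $[-12B,12B]$, $|e_-'|\ge1/B$.

Such functions are obtained by interpolating their derivatives linearly. Define
$$H=e_+-(e_+-e_-)\Phi+\frac18\sum_{i=1}^{\nu}\tau_i\,g_{i-1}H_i . \tag{10}$$

*Claim.* On $\Omega$, $\|\nabla H\|\ge\alpha B^{-10}/32$ unless $z\ge Z$ and $\Phi\ge1-2B^{-3}$.

First suppose that $z$ lies outside all intervals $[5i-5,5i-2]$. Then $\Phi$ is a product of at most two functions covered by (8), on different registers. Its gradient in those registers has norm at least $\Phi(1-\Phi)/(50B^4)$. This proves the claim if $\Phi(1-\Phi)\ge B^{-3}$. Otherwise (9) gives
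$$\partial_zH=(1-\Phi)/B+\Phi e_-'+O(B^{-3/2}).$$
Here $\Phi$ is within $2B^{-3}$ of $0$ or $1$, so $|\partial_zH|\ge1/(2B)$ outside the stated exception.

Now let $z\in[5i-5,5i-2]$. Then $\Phi=g_{i-1}\psi$ with $\psi=1-\lambda+\lambda g_i$. Here $\lambda$ is $0$ on the first unit interval, increases on the second, and is $1$ on the third. Thus $\partial_z\Phi\le0$, and
$$B\,\partial_zH=1-2\Phi-B(e_+-e_-)\partial_z\Phi+\vartheta,\qquad|\vartheta|\le\tfrac14 .$$
The right side is at least $1/4$ if $\Phi\le1/4$. By (9), it is at most $-1/2$ if $\Phi\ge1-2B^{-3}$.

In the remaining case, both $g_{i-1}$ and $\psi$ exceed $1/4$, and one of them is below $1-B^{-3}$.

If $g_{i-1}<1-B^{-3}$, the gradient in $a_{i-1}$ is
$$[-(e_+-e_-)\psi+\tau_iH_i/8]\,\nabla g_{i-1},$$
whose norm is at least $cB^{-3}$ by (8).

If $\psi<1-B^{-3}$, the gradient in $(x,a_i)$ is
$$g_{i-1}\big[-(e_+-e_-)\lambda\nabla g_i+\tau_i\nabla H_i/8\big].$$
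By (P3), the two vectors in brackets have nonnegative inner product. If $g_i\ge1/4$, the first has norm at least $(1-\psi)/2\ge B^{-3}/2$. If $g_i<1/4$, then $0<\lambda<1$, so $\tau_i=1$. Moreover $\|a_i-u_i\|\ge1/2$, so the second vector has norm at least $\alpha B^{-10}/8$. This proves the claim.

In the exceptional set, $h_u(b)\ge1-2B^{-3}$. In the original units this gives $\|b-u\|\le8\bar B^{11}B^{-3/2}<\bar B^{10}/2$. The register $b$ enters (10) only through $h_u$, with a nonpositive coefficient. This proves (P3).

For (P2), a gate vanishes outside its register's radius. Hills have nonpositive coefficients, and the $H_i$ have nonnegative coefficients. For the clock, use the monotonicity of $e_\pm$ and the fact that $\Phi=1$ for $z\le0$.

It remains to give the dictionary. Expand (10) into one term per $\Psi_j$ and one per $H_i$, and let each gate range over all codewords. For each $i$ and each candidate for $u_i$, form a *main block* from:

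- the terms with $\Psi_j=g_i$, summed into one function, with $e_+$ added when $i=0$;
- for $i\ge1$, the term with $\Psi_j=h_{i-1}g_i$, with the hill replaced by each basis function (just $1$ when $i=1$);
- $\tau_{i+1}g_i/8$ times each function in the block of $H_{i+1}$ labelled $0$.

For $i=0$ there is just one candidate. For $i=\nu$, replace the last item by the term with $\Psi_j=g_\nu h_u$, expanded in the hill basis.

The terms with $\Psi_j=g_{i-1}g_i$ form a one-function block for each pair of candidates. These blocks and the main blocks get label $iT$. Every block of $H_{i+1}$ with label $t>0$, multiplied by $\tau_{i+1}g_i/8$, gives one block with label $iT+t$ for each candidate for $u_i$.

Concatenate the keys of $H_1,\dots,H_\nu$ and append the key for $u$. Link $iT$ uses at most two blocks, and different values of $u_i$ select disjoint blocks. Its coefficients depend only on $u_{i-1}$ and the next key. All other links inherit the conditions of Definition 2.

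At any point, only a bounded number of clock factors are nonzero, and at most one gate is nonzero in each register. The product rule bounds every table and its first two derivatives by $C$. Restoring the units and dividing the dictionary by $C$ gives (P1), with slope $c\alpha$.

**Step 3: obtaining a unique minimizer.** In the last application of Step 2, keep the reduced units and add no output register. Instead regard $b=(x,a_{\nu-1})$ as one register, and use its hill with radius $B^2$ and fixed target $\mathbf 0$. Append $g_\nu g_{\mathbf 0}(b)$ to the list, increasing $Z$ by one. The last key is now $u_\nu$.

The claim has the same proof. Property (P2) persists for the original registers, because $h_{\mathbf 0}$ and $g_{\mathbf 0}$ are nonincreasing in each of their norms.

Let $\theta^\circ$ be the point with $z=z^\circ$, $a_\nu=u_\nu$ and $b=\mathbf 0$. Near it,
$$H=\tfrac12(z-z^\circ)^2+(e_+-e_-)(1-g_\nu g_{\mathbf 0}).$$
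The Hessian at $\theta^\circ$ is at least $I$, and the third derivatives are bounded. Hence $H$ is $1/2$-strongly convex within some absolute distance $r_0\le1/2$ of $\theta^\circ$.

In the exceptional set of the claim, $\|a_\nu-u_\nu\|$ and $\|b\|$ are $O(B^{-3/2})$. A point of that set outside the $r_0$-ball therefore has $|z-z^\circ|\ge r_0/2$. At such a point, $|\partial_zH|\ge1/(2B)$.

Let $\varrho_a$ be the radius of each original register $a$, and put
$$U=\tfrac12\sum_a(\|a\|-\varrho_a)_+^2,\qquad V=H+U.$$
In the reduced units, every radius is at least $B^{-10}$ and their sum is at most $9B$. By (P2), $\|\nabla V\|^2\ge\|\nabla H\|^2+\|\nabla U\|^2$. Outside $\Omega$, $\|\nabla U\|\ge B^{-10}$. Consequently
$$\|\nabla V\|^2\ge\max\{\sigma^2,2U\}\quad\text{if }\|\theta-\theta^\circ\|\ge r_0,\qquad \sigma=\alpha B^{-10}/32. \tag{11}$$
The function $V$ is $1/2$-strongly convex on the $r_0$-ball and has minimum $V(\theta^\circ)=0$. Since $\|\nabla U(\theta)-\theta\|\le9B$ and $\|\nabla H\|\le C$, we also have
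$$\langle\nabla V,\theta\rangle\ge\tfrac12\|\theta\|^2\quad\text{and}\quad V\le3B^4\qquad\text{for }B^2\le\|\theta\|\le2B^2. \tag{12}$$

**Step 4: nesting copies.** Take copies $V_1,\dots,V_S$ with separate keys and minimizers $\theta_s^\circ$. Put $r=B^{-13}$ and $F^{(S)}=V_S$. For $s<S$, write $\theta'=(\theta-\theta_s^\circ)/r$ and $\chi_s=\chi(\|\theta'\|/B^2)$, and define
$$F^{(s)}(\theta)=(1-\chi_s)V_s(\theta)+\chi_s\,r^2\big(F^{(s+1)}(\theta')-3B^4\big).$$
We show by downward induction that $F^{(s)}$ has one critical point and is $\mu_0$-PL, where $\mu_0=c\sigma^2$. The same induction gives $\min F^{(s)}\ge-4r^2B^4\ge-1$. The case $s=S$ follows from (11) and local strong convexity. For $s<S$, consider three regions.

- Outside the $r_0$-ball, $F^{(s)}-\min F^{(s)}\le C+U$, and (11) applies.
- Suppose $rB^2\le\|\theta-\theta_s^\circ\|\le r_0$. Each interpolated function, where its weight is positive, has radial derivative at least $\|\theta-\theta_s^\circ\|/2$. By (12), the second lies below the first wherever $\chi_s$ varies, so the cutoff adds a nonnegative radial derivative. Also $F^{(s)}-\min F^{(s)}\le C\|\theta-\theta_s^\circ\|^2$. These facts give the PL inequality.
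- Within distance $rB^2$, the function is a rescaled copy of $F^{(s+1)}$ plus a constant. This region contains the only critical point, and the rescaling preserves the PL constant.

Thus $F=F^{(1)}$ is $\mu_0$-PL. It is $1/2$-strongly convex within distance $r_0r^{S-1}$ of its minimizer. Changing the last key moves that minimizer by at least $2r^{S-1}$.

Take $f_0=U$. For each candidate for the last key of copy $s$, call the ball $\|\theta'\|\le2B^2$ its *core*. Cores of different candidates are disjoint. Place the dictionary of $F^{(s+1)}-U$ in each core, in the variable $\theta'$ and multiplied by $r^2\chi_s$. Merge its block labelled $0$ into that candidate's last main block, and shift the other labels accordingly.

The remaining correction is
$$\chi_s\big[r^2(U(\theta')-3B^4)-V_s(\theta)\big].$$
On the core, $V_s=e_+-(e_+-e_-)g_\nu g_{\mathbf 0}$, so the correction depends only on the candidate. Add it to the dictionary function for the last list entry $g_\nu g_{\mathbf 0}$. Concatenating the keys now gives a chain with function $F-f_0$.

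Where $\chi_s=1$, this combined dictionary function equals $-e_++r^2U(\theta')$ plus a constant. The only other nonzero dictionary function of copy $s$ there is $e_+$, which is affine. The function $U(\theta')$ vanishes on the cores of copy $s+1$. Hence all dictionary functions of copy $s$ are affine on those cores.

At most two copies therefore contribute curvature at any point. Each contributes $O(1)$, because the bracket in the correction has value $O(r^2B^4)$ and gradient $O(rB^2)$, while the cutoff varies on the scale $rB^2$. The gradients of successive copies decay geometrically. So we may take $\beta=O(1)$.

**Step 5: parameters.** For sufficiently large constants $C_2\ge140$ and $C_3$, set
$$B_{\min}=K^{C_2/p'},\qquad B^{20}=w\kappa/\ln^{C_3}\kappa .$$
If $C_1$ is large enough, $w\kappa\ge Q$ implies $B\ge B_{\min}^2$. Choose $j^*\ge1$ and orders $B_0,\dots,B_{j^*}=B$ with $B_j=B_{j-1}^{20/19}$ and $B_{\min}\le B_0<B_{\min}^{20/19}$. Start from the puzzle of order $B_0$ in Step 1. Apply Step 2 up to order $B$, using Step 3 for the last application.

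Level $j$ adds a clock and two registers, which together have at most $7\ln K/\ln B_j$ coordinates. The total is at most $140\ln K/\ln B_0\le p'$. The block labelled $0$ starts with at most $p'+2$ functions and gains one per level, and $j^*\le p'$. Every block therefore has at most $3p'+7\le m_0$ functions.

Since $j^*=O(\ln\ln\kappa)$, we have $\alpha\ge\ln^{-C}\kappa$ and $\mu_0\ge B^{-20}\ln^{-C}\kappa$. Our choice of $C_3$ ensures $4(1+12\beta/w)\le\kappa\mu_0$.

The number $T_1$ of keys in one copy satisfies
$$(B/B_0)^{20}=\prod_{j=1}^{j^*}B_j\ \le\ T_1\ \le\ 2^{j^*}B^{20}\le\kappa .$$
Let $S$ be the largest integer with $r_0r^{S-1}\ge d$. Then $c\ln n/\ln\kappa\le S\le\ln n$, so $ST_1\le n^{1/3}$. Each level and each nesting multiplies the dictionary size by at most $K^C$. Hence $\ln|\mathcal J|=O(\ln^2n)$.

All hypotheses of Proposition 1 hold. Since $B_0\le Cn^{C/p}$, it gives
$$R^*\ge ST_1\ge\frac{c\ln n}{\ln\kappa}\cdot\frac{w\kappa}{B_0^{20}\ln^{C_3}\kappa}\ge\frac{w\kappa\ln n}{Q}$$
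for sufficiently large $C_1$. ∎
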